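# Non-Convergence of Noise-Injected MMD Descent via a Change of Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on the maximum mean discrepancy (MMD) moves particles toward a target distribution. Arbel et al. (2019) showed that injecting noise into the gradient yields global convergence, provided that the noise levels meet a condition along the trajectory. We prove that such noise levels need not exist, and that no other bounded choice can replace them. For the Gaussian kernel in any dimension $d\ge3$, a fraction of the mass arbitrarily close to one can escape to infinity, even when the target and the initialization are Gaussian. A single Student initialization defeats all bounded schedules, and even noise that grows like a small power of time. The proof treats noise as a change of kernel, an idea from private federated learning, and constructs Lyapunov functions shared by all the resulting kernels.

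## 1 INTRODUCTION

Many methods in generative modeling and numerical integration approximate a target $\mu$ by descending the squared MMD. This objective is not convex in the positions of the particles. To avoid poor equilibria, Arbel et al. (2019) evaluate the gradient at a randomly perturbed point,
$$X_{n+1}=X_n-\gamma_n\nabla f_n(X_n+\beta_nU_n).\tag{1}$$
Here $f_n$ is the witness function between $\mu$ and the law $\nu_n$ of $X_n$, and $U_n$ is standard Gaussian. For a small constant stepsize, they prove convergence to $\mu$ if
$$4\lambda^2\beta_n^2\,\mathrm{MMD}(\nu_n,\mu)^2\le\mathbb E|\nabla f_n(X_n+\beta_nU_n)|^2\quad\text{for all }n\tag{2}$$
and $\sum_n\beta_n^2=\infty$, where $\lambda>0$ depends on the kernel. The first requirement limits the noise, while the second prevents it from decaying quickly. This leaves two questions, which to our knowledge have remained open. Can both requirements be met? If not, does some other constant or annealed schedule guarantee convergence?

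We answer both questions in the negative. The failure occurs for smooth distributions with full support, and for schedules chosen with full knowledge of the target and the trajectory. Its cause is a *loss of mass*. Particles far from the target mainly repel one another, and they spread like a gas in a porous medium. In three or more dimensions, much of this gas never finds the target.

Our starting point comes from Rychener et al. (2025). In fair federated learning, they track an MMD witness through a few shared samples and observe that privacy noise on these samples amounts to a change of kernel. The same holds for (1): on average, each step is a noiseless step for a wider Gaussian kernel. A noise schedule therefore selects a sequence of kernels. We rule out all bounded schedules at once by finding a quantity that none of these kernels can increase appreciably.

We contribute (1) a bound, valid for all times and uniform over schedules, on the mass that reaches the target, (2) the resulting failure of noise injection and of the noiseless MMD flow, and (3) an example in which polynomially growing noise is both necessary and sufficient for convergence.

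**Notation.** We write $x=(y,z)\in\mathbb R^3\times\mathbb R^{d-3}$ and $r=r(x)=|y|$. A distribution is *invariant* if it is preserved by $(y,z)\mapsto(Oy,z)$ for every orthogonal $3\times3$ matrix $O$. For $s\ge1$ we set $\kappa_s(u)=s^{-d/2}e^{-|u|^2/(2s)}$, and $\kappa=\kappa_1$. Convolution is denoted by $*$.

## 2 RELATED WORK

**MMD Gradient Flows.** Arbel et al. (2019) construct the flow and prove convergence under an assumption on its trajectory, which Chen et al. (2024) describe as unverifiable. Global convergence results exist for the singular Coulomb kernel (Boufadène and Vialard, 2023; Chizat et al., 2026), and Rosenzweig et al. (2026) study energy kernels. For smooth kernels, the noiseless flow cannot split atoms, and Rux et al. (2025, Example D.5) discuss a symmetric example of failure. Such obstructions concern the noiseless flow and are what noise injection is meant to remove.

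**Noise Injection and Other Remedies.** Chen et al. (2025) obtain finite-particle error bounds for (1) under a hypothesis on the noise levels. Other works change the objective (Chen et al., 2024; Tian et al., 2026) or vary the lengthscale (Kang et al., 2026). We know of no earlier impossibility result that covers all bounded noise schedules.

**Porous Media.** Short-range repulsion approximates the porous medium equation on finite time intervals (Lions and Mas-Gallic, 2001). For that equation, an absorbing hole does not capture all the mass when $d\ge3$ (Brändle et al., 2007). These results motivate our argument, but we do not use them, since we need estimates for all times and for a kernel that changes at every step. Superharmonic test functions are a classical tool for transience (Lamperti, 1960), and our symmetrization of the interaction term is the usual virial identity.

## 3 MMD DESCENT WITH NOISE INJECTION

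We use the Gaussian kernel of unit bandwidth. Other bandwidths follow by rescaling.

**Definition 3.1 (Maximum Mean Discrepancy).** Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa(x-x')$. The witness function of $\nu$ and $\mu$ is $f=\kappa*(\nu-\mu)$, and $\mathrm{MMD}(\nu,\mu)=\|f\|_{\mathcal H}$.

Algorithm 1 has two options. Option I is the update (1). Option T tracks the witness through $S\ge1$ noisy samples from each distribution, in the manner of Rychener et al. (2025), with every particle drawing its own samples.

> **Algorithm 1: Noisy MMD Descent**
>
> Draw $X_0\sim\nu_0$. For $n=0,1,\dots$, let $\nu_n$ be the law of $X_n$, choose $\gamma_n>0$ and $\beta_n\ge0$, and set $X_{n+1}=X_n+\xi_n$, where
>
> **Option I:** $\ \xi_n=-\gamma_n\nabla\kappa*(\nu_n-\mu)(X_n+\beta_nU)$;
>
> **Option T:** $\ \xi_n=-\frac{\gamma_n}{S}\sum_{i=1}^S\big[\nabla\kappa(X_n-X_i'-\beta_nU_i)-\nabla\kappa(X_n-Y_i-\beta_nU_i')\big]$.
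>
> The variables $X_i'\sim\nu_n$, $Y_i\sim\mu$ and $U,U_i,U_i'\sim\mathcal N(0,I)$ are drawn independently at each step.

The laws $\nu_n$ evolve deterministically. Any rule that selects $(\gamma_n,\beta_n)$ from $\mu,\nu_0,\dots,\nu_n$ thus produces a fixed sequence, so our results include adaptive schedules. We write $t_n=\sum_{i<n}\gamma_i$ for the elapsed time.

The following assumption is in force throughout. Section 6 gives examples.

**Assumption 3.2 (Symmetry).** We have $d\ge3$. The distributions $\mu$ and $\nu_0$ are invariant and have finite second moments. All moments of $r$ under $\mu$ are finite.

The next lemma expresses the effect of the noise through a single changed kernel. Identity (3) is the observation of Rychener et al. (2025, Proposition 5.2 and Corollary 5.3). We also need the same kernel to control the second moment.

**Lemma 3.3 (Change of Kernel).** *Fix $n$, omit it from the notation, and set $s=1+\beta^2$. Under both options, $\nu$ is invariant, $|\xi|\le2\gamma$, and*
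$$\mathbb E[\xi\mid X=x]=-\gamma\,\nabla\kappa_s*(\nu-\mu)(x),\tag{3}$$
$$\mathbb E[|\xi|^2\mid X=x]\le2\gamma^2\big(\kappa_s*\nu(x)+\kappa_s*\mu(x)\big).\tag{4}$$
*Under Option I and for $r=r(x)>0$, we also have*
$$\mathbb E[|\xi|^2\mid X=x]\le2\gamma^2\Big(\frac{32}{r^2}\,\kappa_s*\nu(x)+\mathbb P[\beta|U|>r/2]+\kappa_s*\mu(x)\Big).\tag{5}$$

## 4 LYAPUNOV FUNCTION DESIGN

We seek a function $h$ that is close to one on the target and whose mean under $\nu_n$ can hardly increase. To motivate its form, suppose that $\nu_n$ has a slowly varying density $\varrho$. Repulsion then changes $\int h\,d\nu_n$ at a rate roughly proportional to $\int\varrho^2\Delta h$. This suggests a superharmonic function such as $r^{-1/2}$.

Three difficulties remain. The iterates need not vary slowly. The function must be almost flat wherever the target attracts particles. Finally, this attraction has infinite range and acts for an infinite time, so the flat region must keep growing.

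Fix the constants
$$b=\frac1{50d},\qquad p=2d+8,\qquad M=\frac{2(p+1)}b,\qquad\alpha=\frac b{16p},$$
and note that $M$ is an even integer. For $L\ge1$, put $R=L^b$ and
$$h_L(x)=\Phi(q_L(x)),\qquad\Phi(q)=(1+e^{Mq})^{-1/(2M)},\qquad q_L(x)=\log\frac{r}{(L^2+|x|^2)^{b/2}}.$$
The function $h_L$ extends smoothly to $\mathbb R^d$ and takes values in $(0,1]$. It increases to one, uniformly on compact sets, as $L\to\infty$. Its flat region is a tube around $\{y=0\}$ that widens slowly with $|z|$. Because of this widening, doubling $L$ has little effect outside a ball of polynomial radius.

With $\phi=-\Phi'$, define
$$w=\frac{\phi(q_L)}{r^2},\qquad\Omega=\{r\ge\sqrt R\},\qquad\psi=\sqrt w\,\mathbf 1_\Omega,$$
and the dissipation
$$D_{L,n}=\iint\psi(x)\psi(x')\,\kappa_{1+\beta_n^2}(x-x')\,\nu_n(dx)\,\nu_n(dx').$$

Fix $B\ge1$. A stepsize is *allowed* if it is at most $B$ under Option I, or at most $1/20$ under Option T. In the next two lemmas and in Theorem 5.2, the constants $C$ and $L_*$ depend only on $d$, $B$ and $\mu$.

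**Lemma 4.1 (One-Step Inequality).** *If $L\ge L_*$, $\gamma_n$ is allowed and $1+\beta_n^2\le R^{1/4}$, then*
$$\int h_L\,d\nu_{n+1}\le\int h_L\,d\nu_n-\frac{\gamma_n}{20}D_{L,n}+C\gamma_nL^{-p-1}.$$

No regularity of $\nu_n$ is required. The Hessian of $h_L$ is at most about $\frac32w$ in the radial direction and about $-w$ in two angular directions. Positive definiteness bounds the weighted mean square of the radial separation of interacting pairs by $s$. Invariance makes that of the angular separation almost $2s$. The balance $\frac32s-2s$ is negative for every kernel that the noise can select.

**Lemma 4.2 (Cost of Doubling).** *If $L\ge L_*$ and $1+\beta_n^2\le R^{1/4}$, then*
$$\int(h_{2L}-h_L)\,d\nu_n\le\frac CL+CL^{d+3}\sqrt{D_{L,n}}.$$

## 5 ANALYSIS OF ALGORITHM 1

### 5.1 Loss of Mass

**Definition 5.1 (Moderate Schedules).** A schedule is *$B$-moderate* if, for all $n$, $\gamma_n$ is allowed and $\beta_n\le B(1+t_n)^\alpha$.

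Under Option I, every schedule with bounded stepsizes and noise levels is $B$-moderate for some $B$. No monotonicity is assumed.

**Theorem 5.2 (Mass Reaching the Target).** *For every $B$-moderate schedule, $L\ge L_*$ and $n\ge0$,*
$$\int h_{L(n)}\,d\nu_n\le\int h_L\,d\nu_0+\frac CL,\qquad\text{where } L(n)=\max\{L,\ t_n^{1/p}/2\}.\tag{6}$$

The proof alternates between the two lemmas. During a period of length about $L^p$, Lemma 4.1 accumulates an error $O(1/L)$ and forces the dissipation to be small at some step. At that step, Lemma 4.2 lets us double $L$ at cost $O(1/L)$. These costs form a geometric series. All proofs appear in Appendix B.

Our main result follows from (6).

**Theorem 5.3 (Non-Convergence).** *Let $B\ge1$, and consider either of the following settings.*

*(i) The number $\eta\in(0,1)$ is arbitrary, and $\nu_0=\mathcal N((0,z_0),\tau^2I)$, where $\tau$ is sufficiently large in terms of $d,B,\mu,z_0,\eta$.*

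*(ii) The initialization $\nu_0$ is the Student distribution with density proportional to $(1+|x|^2)^{-(d+7)/2}$, and $\eta<1$ is a suitable number depending on $d,B,\mu$.*

*Then there exists $\varepsilon>0$ such that every $B$-moderate schedule satisfies*
$$\mathrm{MMD}(\nu_n,\mu)\ge\varepsilon\quad\text{for all }n.$$
*If $t_n\to\infty$, then also $\limsup_n\nu_n(A)\le\eta$ for every compact set $A$.*

In (i), the escaping mass is as close to one as we wish. In (ii), the initialization does not depend on $B$, so one instance defeats all moderate schedules.

### 5.2 Consequences for Convergence Guarantees

Let $\Lambda$ and $\lambda$ be the kernel constants in Proposition A.1.

**Corollary 5.4 (The Noise Condition Cannot Be Met).** *Run Option I with a constant stepsize $\gamma<1/(3\Lambda)$ in either setting of Theorem 5.3, with $B=\max\{1,\gamma,1/(2\lambda)\}$. Every sequence $(\beta_n)$ that satisfies (2) has $\sum_n\beta_n^2<\infty$.*

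Boundedness is not assumed here, because it follows from (2). The failure also persists in continuous time and for large particle systems.

**Corollary 5.5 (Continuous Time).** *The conclusions of Theorem 5.3, with $B=1$, hold for the MMD gradient flow $\partial_t\nu_t=\operatorname{div}\big(\nu_t\nabla\kappa*(\nu_t-\mu)\big)$.*

**Corollary 5.6 (Finitely Many Particles).** *In either setting of Theorem 5.3, draw $K$ particles independently from $\nu_0$. Update them by Option I, with independent noise, a fixed $B$-moderate schedule, and their empirical distribution $\nu_n^K$ in place of $\nu_n$. Then*
$$\mathbb E\,\mathrm{MMD}(\nu_n^K,\mu)\ge\varepsilon-e^{3t_n}/\sqrt K.$$

In particular, the expected error has no upper bound $a(n)+a'(K)$ in which both terms tend to zero.

### 5.3 Faster-Growing Noise

The growth restriction in Definition 5.1 cannot be removed.

**Proposition 5.7 (Polynomial Growth Can Suffice).** *Let $\mu=\delta_0$, and let $\nu_0$ be symmetric under $x\mapsto-x$ with a finite sixth moment. There is a schedule with $\gamma_n\le1$ and $\beta_n=O((1+t_n)^{\alpha'})$, where $\alpha'$ depends only on $d$, for which Option I satisfies $\mathrm{MMD}(\nu_n,\mu)\to0$.*

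This applies to the Student initialization of Theorem 5.3. For that initialization and $\mu=\delta_0$, every schedule with bounded stepsizes and growth exponent $\alpha$ fails, while one with exponent $\alpha'$ succeeds.

## 6 EXAMPLES

Algorithm 1 commutes with rigid motions, so Assumption 3.2 only needs to hold in some coordinate system.

**Gaussian Targets.** Theorem 5.3(i) covers every isotropic Gaussian target. If $d=3$, the initialization must have the same mean as the target. If $d\ge4$, the means are arbitrary, because $\{y=0\}$ can be chosen to contain both.

**Low-Dimensional Data.** The theorem covers every target with finite second moment on an affine subspace of codimension three, with the initialization centered in that subspace. No symmetry within the subspace is needed. This includes the empirical distribution of any $d-2$ points. It also includes the convolution of any such target with an isotropic Gaussian.

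## 7 CONCLUSIONS

Injected noise widens the kernel, but bounded noise leaves the interaction short-ranged. In dimension three and higher, it therefore cannot guarantee global convergence of Gaussian MMD descent.

We have not optimized the exponent $\alpha$ or the width $\tau$. Our proof uses rotational symmetry in three coordinates, and it does not address $d\le2$ or a fixed number of particles run for an infinite time. Whether unbounded noise can make (1) converge for every target remains open.

# Appendix

## A Auxiliary Results

The following results are specialized to the Gaussian kernel. They are used only for Corollaries 5.4 and 5.5.

**Proposition A.1 (Arbel et al., 2019, Propositions 1, 3 and 8).** *Let $\mu$ and $\nu_0$ have finite second moments.*

*(a) The MMD gradient flow $(\nu_t)$ exists and is unique. For each $t>0$, the law after $n$ steps of (1) with stepsize $t/n$ and no noise converges to $\nu_t$ in the 2-Wasserstein distance as $n\to\infty$.*

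*(b) There are constants $\Lambda,\lambda>0$, depending only on the kernel, with the following property. If $\gamma_n=\gamma<1/(3\Lambda)$, condition (2) holds and $\sum_n\beta_n^2=\infty$, then (1) satisfies $\mathrm{MMD}(\nu_n,\mu)\to0$.*

We also need a standard fact.

**Lemma A.2 (Weak Convergence).** *If probability distributions $\pi_j$ satisfy $\mathrm{MMD}(\pi_j,\mu)\to0$, then $\pi_j\to\mu$ weakly.*

*Proof.* We have $|\kappa*(\pi_j-\mu)|\le\mathrm{MMD}(\pi_j,\mu)$ pointwise. Every vague subsequential limit $\pi$ therefore satisfies $\kappa*\pi=\kappa*\mu$, and Fourier transformation gives $\pi=\mu$. Vague convergence to a probability distribution is weak convergence. ∎

## B Proofs

### B.1 Proofs of Section 3

*Proof of Lemma 3.3.* Applying the same orthogonal map to the $y$-components of all random inputs of a step preserves their joint law and applies that map to $X_{n+1}$. Invariance follows by induction.

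We have $|\nabla\kappa(u)|^2=|u|^2\kappa(u)^2\le\kappa(u)\le1$, so $|\xi|\le2\gamma$. Gaussian convolution gives $\mathbb E\,\kappa(u\pm\beta U)=\kappa_s(u)$. Differentiating this identity yields (3). Combining it with $|a-a'|^2\le2|a|^2+2|a'|^2$, Jensen's inequality and $|\nabla\kappa|^2\le\kappa$ yields (4).

For (5), the Cauchy–Schwarz inequality and $|u|^2\kappa(u)\le2e^{-|u|^2/4}$ give
$$|\nabla\kappa*\nu(x)|^2\le\kappa*\nu(x)\cdot2\int e^{-|y-y'|^2/4}\,\nu(dx').$$
Let $\theta$ be the angle between $y$ and $y'$, where $y'=0$ is assigned a uniformly random direction. By invariance, $1-\cos\theta$ is uniform on $[0,2]$. Moreover, $|y-y'|^2\ge r^2(1-\cos\theta)/2$, since the left side is at least $r^2\sin^2\theta$ for acute angles and at least $r^2$ otherwise. The integral is thus at most $4/r^2$, and
$$|\nabla\kappa*\nu(x)|^2\le8\,r(x)^{-2}\,\kappa*\nu(x).$$
Apply this at $x+\beta U$ when $\beta|U|\le r/2$, and use $|\nabla\kappa*\nu|\le1$ otherwise. Treating the target term as in (4) gives (5). ∎

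### B.2 Proofs of Section 4

Write $h=h_L$, $q=q_L$, $\nu=\nu_n$, $\gamma=\gamma_n$ and $D=D_{L,n}$. Set
$$\ell=R^{1/4},\qquad\delta=R^{-M/2}=L^{-p-1},\qquad s=1+\beta_n^2\in[1,\ell].$$
All $O(\cdot)$ and $o(1)$ terms refer to $L\to\infty$. They are uniform in $\nu$, $s$, $\gamma$ and the spatial variables. We first record four estimates.

**Hessian.** Direct differentiation gives
$$\phi(q)=\tfrac12e^{Mq}(1+e^{Mq})^{-1-1/(2M)},\qquad-\tfrac12\le(\log\phi)'\le M.\tag{7}$$
In particular, $\Phi''\le\phi/2$ and $|\Phi''|\le M\phi$. Let $\mathbf e=(y/r,0)$, and let $P$ be the orthogonal projection onto the $y$-coordinates. The function $\frac12\log(L^2+|x|^2)$ has gradient of norm at most $1/r$ and Hessian of operator norm at most $1/r^2$. Hence
$$\nabla q=\frac{\mathbf e+\zeta}r,\qquad\nabla^2q=\frac{P-2\mathbf e\mathbf e^\top+Z}{r^2},\qquad|\zeta|\le b,\quad\|Z\|\le b.$$
Since $\nabla^2h=\Phi''\nabla q\nabla q^\top-\phi\nabla^2q$, we obtain
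$$\nabla^2h\preceq w\big(\tfrac52\mathbf e\mathbf e^\top-P+3bI\big).\tag{8}$$

**Flatness.** We have $\phi(q)\le\frac12\min\{1,(r/R)^M\}$, $|\nabla h|\le2\phi(q)/r$ and $\|\nabla^2h\|\le Cw$. Therefore
$$\phi(q)+w+|\nabla h|+\|\nabla^2h\|=\begin{cases}O(1)&\text{everywhere},\\O(\delta)&\text{on }\{r\le2\sqrt R\}.\end{cases}\tag{9}$$

**Slow variation.** By (7), $|\nabla\log w|\le(2M+2)/r$. Also, $\|\nabla\mathbf e\|\le1/r$. As $\ell/\sqrt R\to0$, it follows that
$$w(\tilde x)=(1+o(1))\,w(x),\quad|\mathbf e(\tilde x)-\mathbf e(x)|=o(1)\qquad\text{if }x\in\Omega,\ |\tilde x-x|\le\ell.\tag{10}$$

**Tails.** If $|u|>\ell$, then $|u|\ge s$ and $\kappa_s(u)\le e^{-|u|/2}$. Together with $\beta_n\le R^{1/8}$ and Markov's inequality for $r^M$ under $\mu$, this gives
$$\sup_{|u|>\ell}(1+|u|^2)\kappa_s(u)+\mathbb P\big[\beta_n|U|>\sqrt R/2\big]+\mu(\Omega)=O(\delta).\tag{11}$$
We also use that $\kappa_s(u)$, $|\nabla\kappa_s(u)|$ and $|u|^2\kappa_s(u)/s$ are at most one for all $u$.

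*Proof of Lemma 4.1.* By Taylor's formula and (3),
$$\int h\,d\nu_{n+1}-\int h\,d\nu=\gamma T_1+\gamma T_2+T_3,$$
where
$$T_1=\int\nabla h\cdot\nabla\kappa_s*\mu\,d\nu,\qquad T_2=-\int\nabla h\cdot\nabla\kappa_s*\nu\,d\nu,$$
$$T_3=\mathbb E\int_0^1(1-t)\,\xi^\top\nabla^2h(X+t\xi)\,\xi\,dt.$$
Below, $u=x-x'$, $r'=r(x')$ and $\psi'=\psi(x')$.

**Part 1: Attraction by the Target.** For every pair $(x,x')$, either $x'\in\Omega$, or $|u|>\ell$, or $r\le2\sqrt R$. Using (11) in the first two cases and (9) in the third, we find
$$\iint\big(|\nabla h(x)|+w(x)\big)\big(|\nabla\kappa_s(u)|+\kappa_s(u)\big)\,\nu(dx)\,\mu(dx')=O(\delta).\tag{12}$$
In particular, $T_1=O(\delta)$.

**Part 2: Repulsion.** Since $\nabla\kappa_s(u)=-u\kappa_s(u)/s$, symmetrization gives
$$T_2=\frac1{2s}\iint\big(\nabla h(x)-\nabla h(x')\big)\cdot u\;\kappa_s(u)\,d\nu\,d\nu.$$
Call a pair *good* if $x,x'\in\Omega$ and $|u|\le\ell$. For any other pair, either $|u|>\ell$ or the segment between the two points lies in $\{r\le2\sqrt R\}$. By (9) and (11), these pairs contribute $O(\delta)$.

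For a good pair, let $x_t=x'+tu$. Since $r-r'=\int_0^1\mathbf e(x_t)\cdot u\,dt$, estimate (10) gives
$$\mathbf e(x_t)\cdot u=r-r'+o(1)|u|,\qquad w(x_t)=(1+o(1))\psi\psi'.$$
If $\theta$ is the angle between $y$ and $y'$, then $|Pu|^2=(r-r')^2+2rr'(1-\cos\theta)$. Integrating (8) along the segment shows that, for large $L$,
$$\big(\nabla h(x)-\nabla h(x')\big)\cdot u\le\psi\psi'\Big[\tfrac32(r-r')^2-2rr'(1-\cos\theta)+4b|u|^2\Big].$$
The right side is $O(|u|^2)$ for all pairs and vanishes outside $\Omega\times\Omega$. By (11), we may extend its integral to all pairs at cost $O(\delta)$. With the shorthand $\langle F\rangle=\iint F\,\psi\psi'\kappa_s(u)\,d\nu\,d\nu$, we get
$$T_2\le\frac1{2s}\Big[\tfrac32\big\langle(r-r')^2\big\rangle-\big\langle2rr'(1-\cos\theta)\big\rangle+4b\big\langle|u|^2\big\rangle\Big]+O(\delta).\tag{13}$$

Next, we integrate out the angle. Under $\nu\otimes\nu$ and conditionally on $(r,z,r',z')$, the variable $V=rr'(1-\cos\theta)/s$ is uniform on $[0,2rr'/s]$. Moreover,
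$$\kappa_s(u)=s^{-d/2}g(r-r',z-z')\,e^{-V},\qquad g(a,a')=e^{-(a^2+|a'|^2)/(2s)}.$$
Define a finite measure on $\Omega\times\Omega$ by
$$d\Gamma=\frac{s^{1-d/2}}2\,\frac\psi r\,\frac{\psi'}{r'}\,g(r-r',z-z')\,d\nu\,d\nu,$$
and let $\bar D$ be its total mass. Every nonnegative function $F(r,r',V)$ then satisfies
$$\langle F\rangle=\int\!\!\int_0^{2rr'/s}F(r,r',v)\,e^{-v}\,dv\,d\Gamma.$$
On $\Omega\times\Omega$ we have $2rr'/s\ge2R^{3/4}\to\infty$. Consequently,
$$D\le\bar D,\qquad\big\langle2rr'(1-\cos\theta)\big\rangle\ge(2-o(1))\,s\bar D,\qquad\big\langle(r-r')^2\big\rangle\le\int(r-r')^2\,d\Gamma.$$

The function $(s-a^2)g=-s^2\partial_a^2g$ has a nonnegative Fourier transform, so it is positive definite. Integrating it twice against the image of $(\psi/r)\nu$ under $x\mapsto(r,z)$ gives
$$\int(r-r')^2\,d\Gamma\le s\bar D.$$
Likewise, $(ds-|u|^2)\kappa_s=-s^2\Delta\kappa_s$ is positive definite, so $\langle|u|^2\rangle\le dsD\le ds\bar D$. Since $4bd=0.08$, substitution into (13) yields, for large $L$,
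$$T_2\le\tfrac12\big(\tfrac32-2+0.08+o(1)\big)\bar D+O(\delta)\le-\tfrac15D+O(\delta).$$

**Part 3: Fluctuations.** For large $L$ we have $|\xi|\le2B\le\ell$. By (9), the event $X\notin\Omega$ contributes $O(\gamma^2\delta)$ to $T_3$. If $X\in\Omega$, then (8) and (10) give $\nabla^2h(X+t\xi)\preceq2w(X)I$. Hence
$$T_3\le\int_\Omega w(x)\,\mathbb E[|\xi|^2\mid X=x]\,\nu(dx)+O(\gamma\delta).$$
For $x\in\Omega$ and large $L$,
$$\mathbb E[|\xi|^2\mid X=x]\le\frac\gamma{10}\,\kappa_s*\nu(x)+2\gamma^2\kappa_s*\mu(x)+O(\gamma\delta).$$
Under Option I, this follows from (5), (11) and $64B/R\le1/10$. Under Option T, it follows from (4) and $\gamma\le1/20$.

The target term is handled by (12). For the other term, good pairs satisfy $w(x)=(1+o(1))\psi\psi'$, while the remaining pairs contribute $O(\delta)$ by (9) and (11). Thus $\int_\Omega w\,\kappa_s*\nu\,d\nu\le(1+o(1))D+O(\delta)$, and
$$T_3\le\big(\tfrac1{10}+o(1)\big)\gamma D+O(\gamma\delta).$$

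The three parts sum to at most $(-\frac1{10}+o(1))\gamma D+O(\gamma\delta)$, which proves the lemma for large $L$. ∎

*Proof of Lemma 4.2.* We have
$$0\le q_L-q_{2L}=\frac b2\log\Big(1+\frac{3L^2}{L^2+|x|^2}\Big)\le\frac{L^2}{L^2+|x|^2}\le1.$$
By (7), $\phi(q-t)\le2\phi(q)$ for $t\in[0,1]$. Therefore
$$h_{2L}-h_L\le2\phi(q_L)\,\frac{L^2}{L^2+|x|^2}.$$
This is at most $L^{-2}$ if $|x|>L^2$, and it is $O(\delta)$ outside $\Omega$. At all other points it is at most $2\sqrt{\phi(q_L)}=2r\psi\le2L^2\psi$.

Cover $\{|x|\le L^2\}$ by $O(L^{2d})$ disjoint cubes $Q$ of diameter one. Since $s^{d/2}\le L^{bd/8}\le L$, two points in the same cube satisfy $\kappa_s(u)\ge1/(2L)$. The Cauchy–Schwarz inequality gives
$$\Big(\int_{|x|\le L^2}\psi\,d\nu\Big)^2\le CL^{2d}\sum_Q\Big(\int_Q\psi\,d\nu\Big)^2\le CL^{2d+1}D.$$
Adding the contributions of the three regions proves the lemma. ∎

### B.3 Proofs of Section 5

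*Proof of Theorem 5.2.* The claim at step $n$ involves only earlier steps. We may change the later ones to have a constant allowed stepsize and no noise, so we can assume that $t_n\to\infty$. Set
$$L_j=2^jL,\qquad H_j(n)=\int h_{L_j}\,d\nu_n,\qquad I_j=\{n:L_j^p\le t_n<L_{j+1}^p\}.$$
If $t_n<L_{j+1}^p$ and $L_*$ is large enough, then
$$1+\beta_n^2\le1+B^2(1+2^pL_j^p)^{2\alpha}\le CL_j^{b/8}\le L_j^{b/4}.$$
Both lemmas of Section 4 thus apply with parameter $L_j$ at all such steps.

These steps have total length at most $L_{j+1}^p+B$. Summing Lemma 4.1 over them and using $0\le H_j\le1$ gives $\sum_{n\in I_j}\gamma_nD_{L_j,n}\le C$. On the other hand,
$$\sum_{n\in I_j}\gamma_n\ge L_{j+1}^p-L_j^p-B\ge L_j^p.$$
Hence some $n_{j+1}\in I_j$ satisfies $D_{L_j,n_{j+1}}\le CL_j^{-p}$. As $p/2=d+4$, Lemma 4.2 yields
$$H_{j+1}(n_{j+1})\le H_j(n_{j+1})+C/L_j.$$
Put $n_0=0$. The indices $n_j$ are strictly increasing. For $n_j\le n\le n_{j+1}$, Lemma 4.1 also yields
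$$H_j(n)\le H_j(n_j)+CL_j^{-p-1}t_n\le H_j(n_j)+C/L_j.$$
Since $\sum_j1/L_j=2/L$, the last two displays imply $H_j(n)\le H_0(0)+C/L$ for $n_j\le n\le n_{j+1}$. Because $H_j(n)$ is nondecreasing in $j$, this bound holds for all $n\ge n_j$.

If $t_n<L_1^p$, then $L(n)=L$, and (6) is the case $j=0$. Otherwise, $n\in I_j$ for some $j\ge1$. Then $n>n_j$, because $n_j\in I_{j-1}$, and $L(n)\le L_j$. This proves (6). ∎

*Proof of Theorem 5.3.* The inequality $1-h_L\le(r/R)^M$ gives $\int h_L\,d\mu\ge1-C/L$. We claim that, in both settings, some $L\ge L_*$ satisfies
$$\int h_L\,d\nu_0+\frac CL\le\eta<\int h_L\,d\mu.\tag{14}$$

In setting (i), fix $L$ with $C/L\le\eta/2$ and $1-C/L>\eta$. At the point $x=(0,z_0)+\tau U$, the radius $r$ almost surely grows linearly in $\tau$, while $(L^2+|x|^2)^{b/2}=O(\tau^b)$. Thus $h_L(x)\to0$ almost surely. By dominated convergence, $\int h_L\,d\nu_0\le\eta/2$ for large $\tau$.

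In setting (ii), take $L$ large enough that $4R\le L$, and consider $E=\{r\ge2R,\ |x|\le4R\}$. On $E$ we have $(L^2+|x|^2)^{b/2}\le2R$, so $h_L\le2^{-1/(2M)}$. The volume of $E$ is a positive constant times $R^d$, so $\nu_0(E)$ is at least a positive constant times $R^{-7}$. Hence
$$\int h_L\,d\nu_0\le1-cL^{-7b}$$
for some $c=c(d)>0$. Since $7b<1$, we can fix $L$ with $cL^{-7b}>2C/L$. Then (14) holds with $\eta=1-cL^{-7b}+C/L$.

Theorem 5.2 now gives $\int h_L\,d\nu_n\le\int h_{L(n)}\,d\nu_n\le\eta$ for all $n$ and all $B$-moderate schedules. The function $h_L$ is bounded and continuous. By (14) and Lemma A.2, the set $\{\pi:\int h_L\,d\pi\le\eta\}$ has positive MMD distance $\varepsilon$ from $\mu$.

Finally, if $t_n\to\infty$, then $h_{L(n)}\to1$ uniformly on every compact set $A$. Thus $\limsup_n\nu_n(A)\le\eta$. ∎

*Proof of Corollary 5.4.* Derivatives of $x\mapsto\kappa(x-\cdot)$ in unit directions have $\mathcal H$-norm one. Hence $|\nabla f_n|\le\mathrm{MMD}(\nu_n,\mu)$ everywhere.

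Suppose inductively that $\beta_0,\dots,\beta_{n-1}\le B$. These values extend to a $B$-moderate schedule, so $\mathrm{MMD}(\nu_n,\mu)\ge\varepsilon$. Condition (2) then gives $\beta_n\le1/(2\lambda)\le B$. It follows that $\mathrm{MMD}(\nu_n,\mu)\ge\varepsilon$ for all $n$. By Proposition A.1(b), $\sum_n\beta_n^2$ must be finite. ∎

*Proof of Corollary 5.5.* Apply (6) to Option I after $n$ steps of size $t/n$ without noise, and let $n\to\infty$. The constants do not depend on $n$. By Proposition A.1(a), inequality (6) holds with $\nu_t$ and $t$ in place of $\nu_n$ and $t_n$. The proof of Theorem 5.3 then applies unchanged. ∎

*Proof of Corollary 5.6.* Couple the particles $X_n^i$ with independent copies $\bar X_n^i$ of (1), using the same initial points and noise. Let $a_n=\mathbb E|X_n^i-\bar X_n^i|$, and let $\bar\nu_n^K$ be the empirical distribution of the copies.

The function $\nabla\kappa$ is 1-Lipschitz and bounded by one. Conditioning on the $i$-th copy and its noise shows that
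$$\mathbb E\big|\nabla\kappa*(\bar\nu_n^K-\nu_n)(\bar X_n^i+\beta_nU_n^i)\big|\le K^{-1/2}+2K^{-1}\le3K^{-1/2}.$$
Therefore $a_{n+1}\le(1+3\gamma_n)a_n+3\gamma_nK^{-1/2}$, which gives $a_n\le(e^{3t_n}-1)K^{-1/2}$.

The map $x\mapsto\kappa(x-\cdot)\in\mathcal H$ is 1-Lipschitz and has norm one. Hence $\mathbb E\,\mathrm{MMD}(\nu_n^K,\bar\nu_n^K)\le a_n$ and $\mathbb E\,\mathrm{MMD}(\bar\nu_n^K,\nu_n)\le K^{-1/2}$. The triangle inequality and Theorem 5.3 finish the proof. ∎

*Proof of Proposition 5.7.* Let $m_n=\mathbb E|X_n|^2$ and $Q_n=1+\mathbb E|X_n|^6$. If $m_n=0$, the target has been reached, and we use no further noise. Otherwise, choose
$$s_n=1+\beta_n^2=\frac{16Q_n}{m_n^2},\qquad\gamma_n=\frac{\min\{1,m_n\}^2}{16}\,s_n^{-d/2-2}.$$
This is possible because $Q_n\ge1+m_n^3\ge m_n^2$. Set $\omega_n=\gamma_ns_n^{-d/2-2}$, so that $16\gamma_n^2=\omega_n\min\{1,m_n\}^2$. We omit the index $n$ where possible.

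All iterates are symmetric under $x\mapsto-x$. Let $X'$ be an independent copy of $X$, and put $W=X-X'$ and $G(x)=e^{-|x|^2/(2s)}$. By (3),
$$\mathbb E[\xi\mid X=x]=\gamma s^{-d/2}v(x),\qquad v(x)=\nabla G(x)-\mathbb E\nabla G(x-X').$$
Symmetry gives $\frac12\mathbb E|W|^2=m$ and $\frac12\mathbb E|W|^4\ge\mathbb E|X|^4+m^2$. Also, $\mathbb E|W|^6\le64Q$. Using $1-a\le e^{-a}\le1-a+a^2/2$ for $a\ge0$, we find
$$\mathbb E[X\cdot v(X)]=\frac1s\,\mathbb E\Big[\tfrac12|W|^2G(W)-|X|^2G(X)\Big]\le-\frac{m^2}{2s^2}+\frac{4Q}{s^3}=-\frac{m^2}{4s^2}.$$
Consequently,
$$m_{n+1}\le m-\tfrac12\omega m^2+4\gamma^2\le m\,e^{-\omega m/4}.\tag{15}$$

Next, $v(0)=0$ by symmetry. The fourth derivatives of $G$ are $O(s^{-2})$ and $\mathbb EX'=0$, so Taylor's formula gives $\|\nabla v\|\le Cm/s^2$. Thus $|v(x)|\le Cm|x|/s^2$. Since $|\xi|\le1$, we have
$$|x+\xi|^6\le|x|^6+6|x|^4\,x\cdot\xi+C(1+|x|^6)|\xi|^2.$$
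Taking expectations and using $\gamma^2\le\omega m$ gives $Q_{n+1}\le Q\,e^{C_1\omega m}$, where $C_1$ depends only on $d$. Together with (15), this shows that $Q_nm_n^{4C_1}$ is nonincreasing. Hence $s_n=O(m_n^{-4C_1-2})$.

If the decreasing sequence $m_n$ had a positive limit, then $s_n$ would be bounded and $\omega_n$ would be bounded away from zero. This contradicts (15). Therefore $\mathrm{MMD}(\nu_n,\delta_0)\le\sqrt{m_n}\to0$.

It remains to bound the growth of the noise. The estimate on $v$ gives $m_{n+1}\ge m_n(1-C\gamma_nm_n)$. For large $n$, this implies $1/m_{n+1}\le1/m_n+2C\gamma_n$, so $1/m_n=O(1+t_n)$. We conclude that $\beta_n=O\big((1+t_n)^{2C_1+1}\big)$. ∎
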